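# Sliding Secure Multilevel Secret Sharing: The Exact Region for $s$ Encoder Rates and Undecidability for $s+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(L,s)$ multilevel secret sharing, independent uniform sources $X_s,\dots,X_L$ are encoded by $L$ encoders. Source $X_\alpha$ must be recoverable from any $\alpha$ encoders and perfectly hidden from any $\alpha-s$. This is sliding secure symmetric multilevel diversity coding (SMDC) without its unprotected sources. We show that the problem changes abruptly with the number of encoders whose rates are constrained. When $s$ rates are constrained, we determine the admissible region for every $(L,s)$. It is polyhedral and is achieved by linear codes. When $s+1$ rates are constrained, and $s$ and $L-s$ are large enough in terms of $n$, the region has the normalized almost entropic cone on $n$ variables as an affine section. Hence admissibility is undecidable when $(L,s)$ is part of the input. For $s\ge249$ and $L\ge s+2^{18}$, the region is not polyhedral and linear codes do not achieve it. These negative results also hold for the entire rate regions of multilevel secret sharing and of sliding secure SMDC.

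## I. Introduction

In symmetric multilevel diversity coding (SMDC) [2], any $\alpha$ out of $L$ encoders must determine the first $\alpha$ of $L$ independent sources. Yeung and Zhang [3] proved that encoding the sources separately, known as superposition coding, achieves the entire rate region. Guo and Yeung [4] described this region by finitely many explicit inequalities. Superposition remains optimal when all sources are jointly protected against a fixed number of encoders [5], [6].

Joint encoding can help when each source has its own security level. Guo, Tian, Liu and Yeung [7] determined when superposition is sum-rate optimal in this weakly secure setting, and found the rate region for one family of security levels. Related multi-secret threshold schemes were studied in [8].

Guo, Guo, Xu, Li, Jin and Yeung [1] introduced sliding secure SMDC, in which all protected sources have the same gap $s$ between secrecy and recovery. The case without unprotected sources is called multilevel secret sharing. They found the rate regions for $s=1$ and for $(L,s)=(3,2)$, and left the general region open.

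Every requirement in this model depends only on the number of accessible encoders, and the model has only two parameters. One might therefore expect a description like that of classical SMDC. General networks behave differently. They can encode arbitrary entropy functions [9], may need nonlinear codes [10], and lead to undecidable problems [11]. Those constructions choose the network to suit the object being encoded, which is not possible here.

We show that both kinds of behavior occur in multilevel secret sharing, and that a single encoder separates them. The contributions are as follows.

1. For every $(L,s)$, we determine the exact tradeoff between all source entropies and the rates of any $s$ encoders, the other rates being unconstrained (Theorem 1). The optimal codes are Reed–Solomon codes whose coefficients are disclosed one at a time.
2. For $s\ge2^{n+4}-7$ and $L\ge s+2^{2n+10}$, the corresponding tradeoff for $s+1$ encoders determines the almost entropic cone $\overline{\Gamma^*_n}$ (Theorem 2). The codes used have zero error and perfect secrecy.
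3. It follows that no algorithm decides admissibility for general $(L,s)$. For $s\ge249$ and $L\ge s+2^{18}$, the entire rate region has no finite linear description, and it is not achieved by linear codes (Corollary 2.1).

Section II gives the model and the known results that we use. Sections III and IV treat $s$ and $s+1$ constrained rates, respectively. Section V concludes the paper. The two halves of the proof of Theorem 2 are in the appendices.

## II. Problem Formulation

### A. Multilevel Secret Sharing

Let $1\le s\le L$. A code consists of independent uniform sources $X_s,\dots,X_L$ and outputs $W_1,\dots,W_L$, all on finite alphabets. The outputs are functions of the sources and of an independent key of unrestricted size. For $s\le\alpha\le L$ we require

$$H(X_\alpha|W_U)=0\ \text{ if }|U|\ge\alpha,\qquad I(X_\alpha;W_A)=0\ \text{ if }|A|\le\alpha-s.\tag{1}$$

Let $\mathcal R^{(k)}_{L,s}$ be the closure of the set of nonnegative tuples $(\mathbf H,\mathbf R)=(H_s,\dots,H_L,R_1,\dots,R_k)$ for which some code and some $\nu>0$ satisfy

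$$H(X_\alpha)\ge\nu H_\alpha\quad(s\le\alpha\le L),\qquad \log|\mathcal W_l|\le\nu R_l\quad(1\le l\le k).$$

Here $\mathcal W_l$ is the alphabet of $W_l$. By symmetry, it does not matter which $k$ encoders are constrained. The entire rate region is $\mathcal R^{(L)}_{L,s}$. We write $R(S)=\sum_{l\in S}R_l$.

Sliding secure SMDC has additional sources $X_1,\dots,X_{s-1}$, subject only to the recovery requirement. Its region has $\mathcal R^{(L)}_{L,s}$ as the section $H_1=\dots=H_{s-1}=0$.

In converse proofs, all entropies are divided by $\nu$, and we pass to a convergent subsequence of codes. Both converses therefore remain valid if the zeros in (1) are relaxed to $o(\nu)$.

### B. Helpers

We call the unconstrained encoders *helpers*, and write $G_N$ for the outputs of the first $N$ helpers. It is convenient to regard $N$ as time.

To *publish* a vector at time $N\ge1$ means to distribute it among the helpers by Shamir's scheme [13], with threshold $N$ and fresh randomness. Any $N$ helpers then learn exactly what has been published up to time $N$. If $N$ exceeds the number of helpers, nothing is distributed. Throughout, $\mathbb F$ is a field of characteristic two and size $q>\max\{L,2\}$, and encoders are identified with distinct elements of $\mathbb F$.

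### C. Almost Entropic Functions

A *polymatroid* on $[n]=\{1,\dots,n\}$ is a monotone submodular set function with $h(\emptyset)=0$. The closure of the set of entropy functions of $n$ random variables is a convex cone $\overline{\Gamma^*_n}$. Its elements are called *almost entropic*.

**Lemma 1** (known results).

(a) Conditional entropy functions are almost entropic. If $h$ is a polymatroid and $h+m\in\overline{\Gamma^*_n}$ for a nonnegative modular function $m$, then $h\in\overline{\Gamma^*_n}$ [15, Lemma 1 and Corollary 2].

(b) No algorithm decides, given $n$ and an integer vector, whether that vector lies in $\overline{\Gamma^*_n}$ [12, Theorem 1].

(c) $\overline{\Gamma^*_4}$ is not polyhedral [16].

(d) Ingleton's inequality holds for the rank function of any four subspaces [17], and holds with equality for modular functions. It fails for some element of $\overline{\Gamma^*_4}$ [14].

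## III. The Region for $s$ Constrained Rates

An *$m$-staircase* is a sequence $s\le\alpha_1\le\dots\le\alpha_m\le L$. For nonnegative weights $\mathbf b=(b_s,\dots,b_L)$, extended by zero to all integer indices, let

$$M_m(\mathbf b)=\max\sum_{i=1}^m\big(b_{\alpha_i}+b_{\alpha_i+1}+\dots+b_{\alpha_i+i-1}\big),$$

where the maximum is over all $m$-staircases.

**Theorem 1.** Let $1\le s\le L$, $\mathbf H\ge0$ and $0=R_0\le R_1\le\dots\le R_s$. Then $(\mathbf H,\mathbf R)\in\mathcal R^{(s)}_{L,s}$ if and only if

$$\sum_{\alpha=s}^Lb_\alpha H_\alpha\le\sum_{k=1}^sM_{s-k+1}(\mathbf b)\,(R_k-R_{k-1})\quad\text{for all }\mathbf b\ge0.\tag{2}$$

The region $\mathcal R^{(s)}_{L,s}$ is a polyhedral cone and is achieved by linear codes.

**Example 1.** For $(L,s)=(3,2)$, the weights $(1,1)$, $(\frac12,1)$ and $(1,0)$ give the three two-rate inequalities of [1]:

$$2R_1+R_2\ge H_2+H_3,\qquad R_1+R_2\ge\tfrac12H_2+H_3,\qquad R_1+R_2\ge H_2.$$

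For $(L,s)=(4,2)$, the staircase $(2,3)$ achieves $\mathbf H=(1,1,1)$ with $R_1=R_2=1$.

### A. Achievability

Fix an $m$-staircase and a uniform polynomial $c_1x^{m-1}+\dots+c_m$ over $\mathbb F$. Each of the encoders $s-m+1,\dots,s$ stores one evaluation. Publish $c_i$ at time $\alpha_i+i-s$.

Let $\Xi_\alpha=(c_i:\alpha_i\le\alpha<\alpha_i+i)$. Take $X_s=\Xi_s$. For $\alpha>s$, let $X_\alpha$ have the length of $\Xi_\alpha$, and publish $X_\alpha+\Xi_\alpha$ at time $\alpha-s$.

An eavesdropper on $\alpha-s$ encoders sees this ciphertext only if all of them are helpers. In that case no entry of $\Xi_\alpha$ has been published, and the other ciphertexts are independent noise. Thus $X_\alpha$ is secure.

A decoder with $\alpha$ encoders has $\alpha-s+j$ helpers for some $j\ge0$, and misses $j$ of the first $s$ encoders. Suppose $\alpha_i\le\alpha$. Then $c_1,\dots,c_{\min\{i,j\}}$ have been published. If $j<i$, the remaining $m-j$ coefficients are found by interpolation. Thus the decoder recovers $\Xi_\alpha$ and $X_\alpha$.

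Now take direct sums, giving total weight $R_k-R_{k-1}$ to the $(s-k+1)$-staircases. The achievable $\mathbf H$ form a polytope whose support function at $\mathbf b\ge0$ is the right side of (2). Hence every tuple satisfying (2) is admissible. There are finitely many staircases and finitely many orderings of the rates, so polyhedrality will follow from the converse.

### B. Converse

Let $P=[s]$ and $Z_\beta=(X_s,\dots,X_\beta)$, with $Z_\beta$ constant for $\beta<s$. For $S\subseteq P$ define

$$\Phi_\beta(S)=H(W_S|Z_\beta,G_{\max\{\beta-s,0\}}),\qquad d_\beta=\Phi_{\beta-1}-\Phi_\beta .$$

Each $d_\beta(S)$ is a conditional mutual information with $W_S$, so it is monotone in $S$.

**Lemma 2.** If $S_1\subset\dots\subset S_s=P$ and $|S_k|=k$, then $H_\alpha\le\sum_{k=1}^sd_{\alpha-s+k}(S_k)$.

*Proof.* Put $N=\alpha-s$ and $S_0=\emptyset$. By (1), $Z_{N+k}$ is a function of $(G_N,W_{S_k})$. Hence

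$$\begin{aligned}H_\alpha\le H(Z_\alpha|G_N)&=\sum_{k=1}^s\big[H(W_{S_k}|G_N,Z_{N+k-1})-H(W_{S_k}|G_N,Z_{N+k})\big]\\&=\sum_{k=1}^sH(W_{S_k}|W_{S_{k-1}},G_N,Z_{N+k-1})-\Phi_\alpha(P)\\&\le\sum_{k=1}^s\big[\Phi_{N+k-1}(S_k)-\Phi_{N+k-1}(S_{k-1})\big]-\Phi_\alpha(P).\end{aligned}$$

The last step removes some helpers from the conditioning. Regrouping the terms gives the claim. ∎

Fix $\mathbf b\ge0$ and put $\ell_\beta(k)=b_\beta+\dots+b_{\beta+s-k}$. Define

$$\tau_\beta(k)=\max_{\beta_s\le\dots\le\beta_k\le\beta}\ \sum_{i=k}^s\ell_{\beta_i}(i),\qquad\tau_\beta(s+1)=0,$$

where the $\beta_i$ range over the integers. Raising every $\beta_i<s$ to $s$ does not decrease the sum, so $\tau_L(k)=M_{s-k+1}(\mathbf b)$. For $1\le\beta\le L$ let

$$w_\beta(1)=\tau_L(1)-\tau_\beta(2),\qquad w_\beta(k)=\tau_\beta(k)-\tau_\beta(k+1)\quad(k\ge2).$$

All the vectors $w_\beta$ have the same sum. We claim that

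$$w_\beta(k)\ge\ell_\beta(k),\qquad w_{\beta+1}(k+1)\le w_\beta(k).\tag{3}$$

The first inequality follows by appending $\beta_k=\beta$ to a maximizer for $\tau_\beta(k+1)$.

For the second, take maximizers for $\tau_{\beta+1}(k+1)$ and $\tau_\beta(k+1)$, and let their last entries be $\beta'$ and $\beta''$. Deleting the last entry of the first shows that $w_{\beta+1}(k+1)\le\ell_{\beta'}(k+1)$.

- If $\beta''<\beta'$, append $\beta'-1$ to the second maximizer. This gives $w_\beta(k)\ge\ell_{\beta'-1}(k)$.
- Otherwise $\beta'\le\beta$, so the first maximizer is also optimal for $\tau_\beta(k+1)$. Appending $\beta'$ gives $w_\beta(k)\ge\ell_{\beta'}(k)$.

Both lower bounds are at least $\ell_{\beta'}(k+1)$. This proves (3).

For an ordering $\pi$ of $P$, let $\pi[k]$ be the set of its first $k$ elements, and write

$$J(w,\pi,\Phi)=\sum_kw(k)\big[\Phi(\pi[k])-\Phi(\pi[k-1])\big].$$

The next lemma plays the role of the subset entropy inequality of [3]. Its exchange step is a form of the convexity of the Lovász extension [18]. The additional point is the nesting required by Lemma 2.

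**Lemma 3.** There are random orderings $\pi^1,\dots,\pi^L$, with $\pi^L$ the natural order, such that $\pi^\beta[k]\subset\pi^{\beta+1}[k+1]$ for $k<s$, and

$$\mathbb EJ(w_\beta,\pi^\beta,\Phi)\ge\mathbb EJ(w_{\beta+1},\pi^{\beta+1},\Phi)$$

for every submodular $\Phi$. Equality holds for modular $\Phi$.

*Proof.* We construct $\pi^\beta$ from $\pi^{\beta+1}$. Let $v^k$ be the vector whose tail sums $\sum_{j\ge i}v^k(j)$ agree with those of $w_\beta$ for $i\le k$, and with those of $w_{\beta+1}$ for $i>k$. Then $v^1=w_{\beta+1}$ and $v^s=w_\beta$.

The vectors $v^{k+1}$ and $v^k$ differ only in coordinates $k$ and $k+1$. There they equal $(a,a')$ and $(a+a'-c,c)$, respectively, where

$$a=w_\beta(k),\qquad a'=\tau_\beta(k+1)-\tau_{\beta+1}(k+2),\qquad c=w_{\beta+1}(k+1).$$

By (3) and the monotonicity of $\tau_\beta$ in $\beta$, we have $a'\le c\le a$.

For $k=1,\dots,s-1$ in turn, replace $v^k$ by $v^{k+1}$, and exchange the elements $x,y$ in positions $k,k+1$ with probability $(c-a')/(a-a')$, where $0/0=0$. If $A$ is the set of the first $k-1$ elements, the expected increase of $J$ is

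$$(c-a')\big[\Phi(A\cup x)+\Phi(A\cup y)-\Phi(A\cup\{x,y\})-\Phi(A)\big].$$

This is nonnegative for submodular $\Phi$ and zero for modular $\Phi$.

The set of the first $k$ elements changes only at step $k$. At that step, the first $k+1$ elements still form $\pi^{\beta+1}[k+1]$. This gives the nesting. ∎

Write $J_\beta(\Phi)=\mathbb EJ(w_\beta,\pi^\beta,\Phi)$, and apply Lemma 2 with $S_k=\pi^{\alpha-s+k}[k]$. Then

$$\begin{aligned}\sum_\alpha b_\alpha H_\alpha&\le\sum_{\beta=1}^L\mathbb EJ(\ell_\beta,\pi^\beta,d_\beta)\le\sum_{\beta=1}^L\big[J_\beta(\Phi_{\beta-1})-J_\beta(\Phi_\beta)\big]\\&\le J_1(\Phi_0)\le J_1(R)=J_L(R).\end{aligned}$$

The second step uses (3) and the monotonicity of $d_\beta$. The third step and the final equality use Lemma 3. Since $J_L(R)$ is the right side of (2), Theorem 1 is proved. ∎

## IV. The Region for $s+1$ Constrained Rates

**Theorem 2.** Let $n\ge1$, $s\ge2^{n+4}-7$ and $L\ge s+2^{2n+10}$. One can compute an integer vector $\mathbf R$ of length $s+1$, and an affine map $h\mapsto\mathbf H(h)$ with integer coefficients, with the following property. For every polymatroid $h$ on $[n]$ with $h([n])\le1$,

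$$(\mathbf H(h),\mathbf R)\in\mathcal R^{(s+1)}_{L,s}\iff h\in\overline{\Gamma^*_n}.$$

The same holds for $\mathcal R^{(L)}_{L,s}$ after computable integer rates are appended to $\mathbf R$.

**Corollary 2.1.** The following hold for $\mathcal R^{(s+1)}_{L,s}$, for $\mathcal R^{(L)}_{L,s}$, and for the entire region of sliding secure SMDC.

(a) No algorithm decides, given $(L,s)$ and a rational tuple, whether the tuple lies in the region.

(b) If $s\ge249$ and $L\ge s+2^{18}$, the region is not polyhedral, and it is strictly larger than the closure of the region achieved by linear codes.

*Proof.* Given a nonzero integer vector, we can test whether it is a polymatroid and then scale it so that $h([n])=1$. Part (a) therefore follows from Lemma 1(b).

For (b), take $n=4$. If the region were polyhedral, then $\{h\in\overline{\Gamma^*_4}:h([4])\le1\}$ would be a polytope, contradicting Lemma 1(c).

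Equation (9) in Appendix B expresses $h$, up to a modular function, as a limit of normalized conditional entropy functions of the code. For linear codes, $h$ must therefore satisfy Ingleton's inequality. By Lemma 1(d), some admissible tuple is not achieved by linear codes. ∎

**Remark 1.** The outer bound obtained from Shannon's inequalities and finitely many other linear information inequalities is polyhedral. In the range of part (b), no such bound is tight.

The rest of this section defines $\mathbf H(h)$ and $\mathbf R$. Achievability is proved in Appendix A and the converse in Appendix B.

The idea is as follows. As $N$ grows, the conditional entropy function of $s$ encoders given $G_N$ decreases to zero. Overlapping pairs of sources force lower bounds on these decreases, and the rate of one further encoder gives upper bounds for single encoders. These bounds depend only on the size of a set. We choose the successive states so that prescribed sets attain them, and this fixes the entropies of those sets.

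### A. The States

It suffices to treat $s=p:=2^{n+4}-7$. For larger $s$, add $s-p$ encoders of rate zero and shift all source indices by $s-p$. The added encoders send nothing in the code, and they are included in every decoder in the converse.

Denote the constrained encoders by $P\cup\{o\}$, where

$$P=\{z\}\cup B_0\cup\dots\cup B_n,\qquad|B_i|=2^{n+3-i}.$$

Put $K=|B_0|$, so that $p=2K-7$. For $I\subseteq\{0,\dots,n\}$ let $Q_I=\{z\}\cup\bigcup_{i\in I}B_i$. The sets $Q_I$ have distinct sizes.

Let $\mu$ be the modular function with $\mu(z)=0$ and $\mu(x)=i+1$ for $x\in B_i$. For $S\subseteq P$ let

$$I(S)=\{i:S\cap B_i\ne\emptyset\},\qquad\rho(S)=\sum_{i\in I(S)}|B_i|.$$

With $D=2p$, $\lambda=(n+3)D$ and $\Pi=p\lambda$, define

$$g_1=D\mu+2\rho,\qquad g_2(S)=D\mu(S)+\rho(S)+h(I(S)\setminus\{0\}),\qquad g_3=D\mu.$$

Then $2\rho<D$, $g_t(x)<\lambda$ and $g_t(S)<\Pi$. Let $\hat g_t$ agree with $g_t$, except that $\hat g_t$ is zero on singletons and $\hat g_2(P)=0$.

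The *states* are the following functions of a nonempty set $S\subseteq P$:

$$\begin{aligned}\psi_0(S)&=\Pi|S\setminus\{z\}|+\min\{2\Pi|S|,\ 2\Pi K+2D\mu(S)\}+4\Pi|S|,\\\psi_1(S)&=\Pi+\hat g_1(S)+3\Pi|S|,\\\psi_2(S)&=\Pi+\hat g_2(S)+2\Pi|S|,\\\psi_3(S)&=2\Pi+\hat g_3(S),\qquad\psi_4(S)=0.\end{aligned}$$

The minimum in $\psi_0$ is its first term for $|S|\le K$ and its second term for $|S|>K$.

For the *stages* $t=1,\dots,4$, put $f_t=\psi_{t-1}-\psi_t$ and $l_t(k)=\min_{|S|=k}f_t(S)$. Every $x\ne z$ has $f_t(x)=F_t$, where $(F_1,\dots,F_4)=(3\Pi,\Pi,\Pi,2\Pi)$. Let

$$\mathcal K=\{|Q_I|:I\subseteq\{0,\dots,n\}\}\cup\{p-5,\dots,p-1\}.$$

Its two smallest elements are $1$ and $9$. Call $S$ *extremal* at stage $t$ if $|S|\in\mathcal K$ and $f_t(S)=l_t(|S|)$. Call $S$ *closed* if $S=\{z\}$, or if $S$ is obtained from $P$ by deleting at most five elements of $B_n$.

**Lemma 4.**

(a) Closed sets are extremal at every stage.

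(b) The sets $Q_{\{0,\dots,i\}}$ for $i\ge0$, and $Q_{\{i,\dots,n\}}$ for $i\ge1$, are extremal at stage 1.

(c) Every $Q_I$ is extremal at stages 2 and 3.

(d) $l_t$ is strictly increasing, and $l_t(1)\le F_t<l_t(9)$. For $k\in\mathcal K$, $l_t(k)$ is affine in $h$ with integer coefficients, and $\sum_tl_t(k)$ does not depend on $h$.

*Proof.* The claims for sets of size $1$ or $p$ are immediate. Consider sets of a fixed size $k$ with $1<k<p$, and ignore terms that depend only on $k$.

If $k\le K$, then $f_1(S)=\Pi|S\setminus\{z\}|-D\mu(S)-2\rho(S)$. A minimizer contains $z$, and has the largest $\mu$ among such sets. This applies to $Q_{\{i,\dots,n\}}$ for $i\ge1$.

If $k>K$, then $f_1(S)=\Pi|S\setminus\{z\}|+D\mu(S)-2\rho(S)$. A minimizer has the smallest $\mu$. This completes (b).

At stages 2 and 3, the function to be minimized is $\rho(S)\mp h(I(S)\setminus\{0\})$. We have $\rho(S)\ge|S|-1$, with equality only for the sets $Q_I$. Since $0\le h\le1$, part (c) follows.

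If $k\ge p-5$, every set meets every block, and the closed sets have the smallest $\mu$. This gives (a).

Finally, $0\le\hat g_t<\Pi$ shows that each $f_t$ is monotone, and increases strictly when an element other than $z$ is added. Only $f_2$ and $f_3$ involve $h$, with opposite signs, and they have common minimizers that do not depend on $h$. This gives (d). ∎

### B. The Source Entropies and the Rates

Put $c=\sum_tl_t(p-5)$ and $e=2\Pi+2c$. Define

$$R_x=\psi_0(x)+2D\mu(x)+2c\quad(x\in P),\qquad\psi^\circ(S)=\psi_0(S)+2c\min\{|S|,2\}.$$

Let $f_0=R-\psi^\circ$ and $T_0=f_0(P)$. Direct calculation gives $f_0(x)<e$ for singletons, and

$$f_0(S)\ge T_0-(p-|S|)e\ \text{ for }|S|\ge K,\ \text{ with equality for }|S|>K.\tag{4}$$

**Slices.** A *slice* has a size and a threshold, and is marked either *hidden* or *exposed*. In the code, it will be a vector that can be decoded by the threshold number of encoders in $P$. A hidden slice will be independent of any single encoder.

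Stage $t$ has the following slices, in order.

- For each $k\in\mathcal K$ with $k>9$, in decreasing order: a hidden slice of threshold $k$ and size $l_t(k)-l_t(k^-)$. Here $k^-$ is the predecessor of $k$ in $\mathcal K$.
- A hidden slice of threshold $9$ and size $l_t(9)-F_t$.
- An exposed slice of threshold $9$ and size $F_t-l_t(1)$.
- An exposed slice of threshold $1$ and size $l_t(1)$.

For $k\in\mathcal K$, the slices of threshold at most $k$ have total size $l_t(k)$.

**Rounds.** Time is divided into consecutive rounds of length $3p$, starting at time $0$.

- The *opening round* comes first. It has size $T_0$ and no slices.
- The second round has three slices of size $c$. The first two are hidden and have threshold $2$. The third is exposed and has threshold $1$.
- Each slice of stages $1,\dots,4$ then gets its own round, in order. If its threshold is at least $p-4$, it is the only slice of the round. Otherwise it is followed by two exposed slices of threshold $1$: a *filler* of the same size, and a slice of size zero.

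A round with one slice is *short*, and a round with three slices is *long*. The size of such a round is the sum of the sizes of its slices.

The fillers have total size $c$. Hence the rounds have total size $T_0+4c+\psi_0(P)=R(P)$, and the exposed slices have total size $F:=7\Pi+2c$. There are $K+26$ rounds. Since $3p(K+26)<2^{2n+10}$, there are enough helpers to reach the end of the last round.

**Tests.** A *test of size $y$ at time $N$* means that we set $H_{N+p}=y$. Sources not named by a test have entropy zero. In a round starting at time $a$, put $N_1=a+p+2$.

The opening round has a test of size $T_0-je$ at time $N_1+j$, for $0\le j<p-K$.

In any other round, let the slices have thresholds $k_j$ and sizes $u_j$, and put $N_{j+1}=N_j+k_j+1$. Each slice $j$ gives two tests:

- an *early test* at time $N_j+k_j-p$, which *covers* slices $1,\dots,j$;
- a *late test* at time $N_j$, which covers slice $j$ and the later slices of the round.

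The size of a test is the total size that it covers. For a slice of threshold $p$, the two tests coincide and count as one late test. All other early tests occur before $N_1$, at distinct times. For every test time $N$, the interval $[N-1,N+p]$ lies in its round.

This defines $\mathbf H(h)$. Finally, set

$$R_o=e+(\text{total size of the short rounds})+4F=e+\psi_0(P)-c+4F.\tag{5}$$

By Lemma 4(d), $\mathbf H(h)$ is affine in $h$, and $\mathbf R$ is an integer vector that does not depend on $h$.

## V. Conclusion

For every $(L,s)$, the tradeoff between the source entropies and any $s$ encoder rates in multilevel secret sharing is polyhedral and is achieved by staircase codes. With one more constrained rate, and with $s$ and $L-s$ large enough, the tradeoff contains any given normalized almost entropic cone. The general rate region sought in [1] therefore has no description from which membership can be decided.

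The negative result needs a large gap, and we have not tried to optimize its constants. The entire region for a small fixed gap, such as $s=2$ with arbitrary $L$, is not determined here.

## Appendix A: Achievability Proof of Theorem 2

Let $h\in\overline{\Gamma^*_n}$. Fix a small $\delta>0$ and let $\nu\to\infty$. Logarithms are to base $q$. Lengths, ranks and dimensions are measured in units of $\nu$ symbols of $\mathbb F$, and rounding is ignored. "Almost surely" means with probability tending to one.

We use a standard fact about a fixed linear map of rank $r$. It is almost surely injective on a random subspace of dimension at most $r-\delta$. It almost surely keeps its rank on a random subspace of dimension at least $r+\delta$.

The function $g_2$ is almost entropic on $P$. Take a type class of a distribution whose entropy function is close to $g_2$, as in [19]. This gives a set $\mathcal T$ of tuples $(y_x)_{x\in P}$, where each $y_x$ has length $\lambda$ and $y_z=0$. For every $S$, the projection $y\mapsto y_S$ has fibers of equal size, and its image has between $q^{\nu(g_2(S)-\delta/4)}$ and $q^{\nu(g_2(S)+\delta/4)}$ elements.

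### A. The Encoders in $P$

To *mask* a uniform codeword of a linear code means to add an independent uniform vector $\sigma$ from a complement of the code. A set of coordinates of the sum reveals exactly a linear function of $\sigma$. The rank of this function is the number of those coordinates minus the rank of the code on them.

Encoder $x\in P$ stores four independent parts, of total length $R_x$. Unless stated otherwise, the vectors below are independent and uniform.

**Part 0.** Start with the linear code whose entry at $x$ consists of:

- a private vector of length $\Pi$, if $x\ne z$;
- $\varphi(x)+a_x$, of length $2\Pi$, where $\varphi$ is a vector polynomial of degree less than $K$, and the $a_x$ are supported on pairwise disjoint sets of $2D\mu(x)$ coordinates;
- $\theta+x\eta$, of length $2c$;
- a zero vector of length $2D\mu(x)$.

Its rank function is $\psi^\circ(S)-4\Pi|S|$. Mask it by $\sigma_0$.

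**Parts 1 and 3.** For $t=1,3$ and $x\in B_i$, let $Y^t_x$ consist of a private vector of length $D\mu(x)$ and a vector of length $(3-t)|B_i|$ common to $B_i$. Put $Y^t_z=0$.

Regard a vector of length $\Pi$ as $p$ slots of length $\lambda$, and let $\iota_x$ insert a vector into slot $x$. Form the codeword $(\pi_t+\iota_xY^t_x)_{x\in P}$. One entry is uniform, and any two entries determine $\pi_t$. The rank function is therefore $\Pi+\hat g_t$. Mask this codeword by $\sigma_t$.

**Part 2.** Encoder $x$ stores

$$\big(\xi_x,\ \pi_2+\iota_xY_x(\omega)+\sigma_{2,x}\big),\qquad\omega=\sum_{x\in P}\xi_x.$$

Both components have length $\Pi$, and $\sigma_{2,z}=0$. The map $\omega\mapsto Y(\omega)\in\mathcal T$ is chosen below.

### B. The Slices

The opening round will disclose $V_0=\sigma_0$. The slices of the second round are the two halves of $\eta$ and the first half of $\theta$. The fillers are successive pieces of the second half of $\theta$. The four stages will disclose

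$$\begin{aligned}V_1&=(\text{the rest of codeword }0,\ \sigma_1),&V_2&=(\text{codeword }1,\ \sigma_2),\\V_3&=((\xi_x)_{x\in P},\ \sigma_3),&V_4&=(\pi_2,\ \text{codeword }3).\end{aligned}$$

Each $V_t$ is uniform on a space of dimension $f_t(P)$. Given $V_0,\dots,V_{t-1}$, the outputs $W_S$ reveal exactly a linear function of $V_t$ of rank $f_t(S)$, unless $t\in\{2,3\}$ and $1<|S|<p$. For singletons at stages 2 and 3, this holds because $\pi_2$ makes the second component of Part 2 independent noise.

For $t=1,\dots,4$, choose a uniformly random chain of subspaces

$$E_p\supset\dots\supset E_k\supset\dots\supset E_9\supset E_*\supset E_1\supset0\qquad(k\in\mathcal K).$$

Here $E_p$ is the space of $V_t$, $\dim E_k=l_t(k)-\delta$ for $k<p$, and $\dim E_*=F_t+\delta$. The slices of stage $t$ are the successive groups of coordinates of $V_t$ in a basis adapted to this chain. Their lengths are within $2\delta$ of the prescribed sizes. Each filler is given the actual length of the slice that it follows.

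**Lemma 5.** The chains and the map $Y$ can be chosen so that the following hold, given $V_0$ and all earlier slices.

(a) A slice of threshold $k$ is determined by any $k$ encoders in $P$.

(b) A hidden slice is uniform and independent of $W_x$, for each $x\in P$.

*Proof.* Both claims are immediate for $\theta$ and $\eta$.

A single encoder sees a linear function of $V_t$ of rank at most $F_t$. Almost surely this function keeps its rank on $E_*$. It is then independent of $V_t$ modulo $E_*$, which proves (b).

For (a), it suffices that each $S$ of size $k\in\mathcal K$ determine $V_t$ within a known coset of $E_k$. This is clear for $S=P$. It holds almost surely in the other linear cases, since $\dim E_k\le f_t(S)-\delta$. Two cases remain, both with $1<k<p$.

*Stage 2.* Suppose that two values of $V_2$, combined with tuples $y,y'\in\mathcal T$, give the same $W_S$. Their difference lies in a coset determined by $(y_S,y'_S)$. The underlying subspace consists of the vectors for which codeword 1 vanishes on $S$ and $\sigma_{2,x}$ is constant on $S$. Its codimension is

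$$\Pi+g_1(S)+\Pi(|S|-1)=f_2(S)+g_2(S).$$

Fix $y$ and take a union bound over $y'_S$. The probability that one of these cosets contains a nonzero vector of $E_k$ is at most $q^{-3\nu\delta/4}$. Call $y$ *good* if this happens for no $S$. By Markov's inequality, almost surely at least half of $\mathcal T$ is good. Stage 2 is decoded without error if $Y$ takes only good values.

*Stage 3.* The set $S$ learns $Y_S(\omega)$, together with a linear function of $V_3$ of rank $f_3(S)-g_2(S)$. Let $C_S$ be the kernel of that linear function.

Since $S\ne P$, the subspace of $C_S$ on which $\omega=0$ has codimension $f_3(S)-g_2(S)+\Pi\ge f_3(S)$ in the space of $V_3$. Almost surely it meets $E_k$ only in zero. By Markov's inequality, we also have almost surely

$$|C_S\cap E_k|\le q^{\nu(g_2(S)-\delta/2)}.$$

Let $\Omega_S$ be the set of values of $\omega$ on the nonzero vectors of $C_S\cap E_k$. Then $0\notin\Omega_S$. Stage 3 is decoded without error if

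$$Y_S(\omega)\ne Y_S(\omega')\quad\text{whenever }\omega-\omega'\in\Omega_S.$$

Choose the values $Y(\omega)$ one at a time. The earlier choices exclude at most a fraction $2^pq^{-\nu\delta/4}$ of $\mathcal T$. For large $\nu$, a good value is therefore always available. ∎

### C. Encoder $o$ and the Helpers

For each test time $N$ we define a pad $\Xi_N$. The source $X_{N+p}$ has the length of this pad, and $X_{N+p}+\Xi_N$ is published at time $N-1$.

A decoder with $N+p$ encoders has at least $N-1$ helpers, so it sees this ciphertext. If it has exactly $N-1$ helpers, it holds all of $P\cup\{o\}$. An eavesdropper with fewer than $N-1$ helpers sees nothing that depends on $X_{N+p}$. The ciphertexts of other sources are independent noise.

It therefore suffices to check two things. The decoder must recover $\Xi_N$. With ciphertexts omitted, $\Xi_N$ must also be uniform given each of the views

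$$G_N,\qquad(G_{N-1},W_o),\qquad(G_{N-1},W_x)\quad(x\in P).\tag{6}$$

Encoder $o$ stores independent uniform keys, as follows.

**The opening round.** Use a key $\kappa$ and random linear hashes $\Lambda_0V_0,\dots,\Lambda_{p-K-1}V_0$, all of length $e+\delta$. Publish $\kappa+\Lambda_0V_0$ at time $N_1$. Publish $\Lambda_jV_0$ at time $N_1+j$ for $j\ge1$, and $V_0$ at time $N_1+p-K$. Let $\Xi_{N_1+j}$ be a random linear function of $(V_0,\kappa)$ of length $T_0-je-p\delta$.

Suppose that a decoder has $N_1+i$ helpers, where $0\le i<p-K$, and holds the set $S\subseteq P$. Then $|S|\ge K$. It knows at least $p-|S|$ hashes, counting $\Lambda_0V_0$ if it holds $o$. By (4), it almost surely recovers $V_0$, and hence $\kappa$. Decoders with any other number of helpers succeed directly.

For the test at time $N_1+j$, each view in (6) reveals a linear function of $(V_0,\kappa)$ of rank at most $(j+1)(e+\delta)$. A space of dimension at least $T_0-je-j\delta$ remains unknown. Hence the pad is almost surely uniform given the view. Fix hashes and pads with these properties.

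**The other rounds.** A test at time $N$ has a key $\kappa_N$ as long as the exposed slices that it covers. Its pad consists of the covered slices, with $\kappa_N$ added to the exposed ones. There is one exception: the late test of a short round has a key as long as its slice, and its pad is the slice itself.

For an early test, publish $\kappa_N$ at time $N$. Let $U_j$ be slice $j$ of the round, and fix $\zeta\in\mathbb F\setminus\{0,1\}$. Publish $\kappa_{N_j}+\zeta U_j$ at time $N_j$, and $U_j$ at time $N_j+1$. In this sum, $U_j$ is extended by zeros at the end. The key is at least as long as $U_j$, by the design of the rounds.

*Recovery.* Every decoder for a test knows the data of the earlier rounds. We show by induction on $j$ that it recovers $U_j$ if it has at least $N_j+k_j$ encoders.

- With more than $N_j$ helpers, it reads $U_j$.
- With exactly $N_j$ helpers and encoder $o$, it decrypts $U_j$.
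- In every other case it holds at least $k_j$ encoders of $P$, and Lemma 5(a) applies.

The decoder thus recovers all covered slices. It obtains $\kappa_N$ from the published data, or from $o$ if it has only $N-1$ helpers.

*Secrecy.* The view $(G_{N-1},W_o)$ is independent of the covered slices, and so is $G_N$ for an early test. In both cases the pad is uniform.

For the late test at time $N_j$, the view $G_N$ also fixes $\kappa_N+\zeta U_j$. Given this value, the pad is an invertible affine function of the covered slices, because $1+\zeta\ne0$.

Finally, the view $(G_{N-1},W_x)$ is independent of $\kappa_N$, which conceals the exposed slices. The hidden slices precede the exposed ones in each round, and they are uniform by Lemma 5(b).

*Rates.* Each exposed slice is covered by four tests. Hence the keys have total length $R_o+O(\delta)$, by (5). The source lengths are $\mathbf H(h)+O(\delta)$. Each helper stores as many symbols as are published, which is at most $R_o+(L+2)R(P)+O(\delta)$. Letting $\delta\to0$ proves achievability for both regions in Theorem 2. ∎

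## Appendix B: Converse Proof of Theorem 2

Suppose that $(\mathbf H(h),\mathbf R)\in\mathcal R^{(s+1)}_{L,s}$. In this appendix, put $\Phi_N(S)=H(W_S|G_N)$ for $S\subseteq P$. The *drop* of $S$ on $[N,N']$ is

$$\Phi_N(S)-\Phi_{N'}(S)=I(W_S;G_{N'}|G_N).$$

It is nonnegative and monotone in $S$. We repeatedly use the following observation. If $X$ is a function of $(W_S,G_N)$ and also of $G_{N'}$, then this drop is at least $H(X|G_N)$.

### A. The Drops Forced by the Tests

A test of size $y$ at time $N$ forces $P$ to drop by at least $y$ on $[N,N+p]$. The test at time $N_1$ has the size of its round, and the round sizes sum to $R(P)\ge\Phi_0(P)$. All these inequalities are therefore equalities. In particular:

- $\Phi_0(S)=R(S)$ for all $S$, and $\Phi$ vanishes after the last round;
- in each round, $P$ drops by exactly the size of the round, and does not drop before $N_1$.

Now replace $G_N$ by $(G_{N-1},W_o)$, which is again the output of $N$ encoders outside $P$. Apply the same lower bounds to a given round and all later ones. This gives $H(W_P|G_{N_1-1},W_o)\ge\Phi_{N_1-1}(P)$. Thus, in every round,

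$$I(W_o;W_P|G_{N_1-1})=0.\tag{7}$$

Consider a round with slices. The early test for slice $j$ forces $P$ to drop by at least $u_1+\dots+u_j$ by time $N_j+k_j$. The late test forces it to drop by at least $u_j+u_{j+1}+\cdots$ after time $N_j$. Hence $P$ drops by exactly $u_j$ on $[N_j,N_j+k_j]$, and no subset of $P$ drops elsewhere in the round.

Let $X$ be the source of the early test for slice $j$, at time $N$. It is independent of $G_N$ and is a function of $(W_P,G_N)$. Therefore

$$I(X;G_{N_j})\le I(W_P;G_{N_j}|G_N)=u_1+\dots+u_{j-1},$$

and so $H(X|G_{N_j})\ge u_j$. Any $k_j$ encoders of $P$, together with $G_{N_j}$, determine $X$. We conclude that

$$\text{every }S\text{ with }|S|\ge k_j\text{ drops by at least }u_j\text{ on }[N_j,N_j+k_j].\tag{8}$$

In the opening round, let $X$ be the source tested at time $N_1$. The test at time $N_1+j$ allows $P$ to drop by at most $je$ before that time. As above, $H(X|G_{N_1+j})\ge T_0-je$. By (4), every $S$ with $|S|>K$ drops by at least $f_0(S)$ in this round.

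For a closed set $S$, Lemma 4(a) shows that these lower bounds sum to $R(S)$ over all rounds. Each of them is therefore exact.

### B. The Rate of Encoder $o$

Let $\gamma_N=I(W_o;G_N|W_P,G_{N-1})$. Then $\sum_N\gamma_N\le R_o$.

**Opening and short rounds.** Let $k$ be the threshold of the slice, or let $k=p$ in the opening round. Let $X=X_{N_1+k}$, and let $S$ be a closed set of size $k-1$. The entropy $H(X|G_{N_1})$ is at least the size of the round. The quantity $I(X;W_S|G_{N_1})$ is at most the drop of $S$ in the round. This drop is $T_0-e$ in the opening round and zero in a short round.

Both $(W_S,W_o,G_{N_1})$ and $(W_P,G_{N_1})$ determine $X$. By (7) and the chain rule,

$$\gamma_{N_1}\ge I(W_o;W_P|G_{N_1})\ge H(X|W_S,G_{N_1}).$$

The right side is at least $e$ in the opening round, and at least the size of the round in a short round.

**Long rounds.** Fix $x\in P$. For a test of size $y$ at time $N$, with source $X$, (1) gives

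$$y\le I(X;W_P,W_o|W_x,G_{N-1})\le I(G_{N+p};W_P|W_x,G_{N-1})+\gamma_N.$$

The mutual information on the right is the drop of $P$ minus the drop of $x$ on $[N-1,N+p]$. The drop of $P$ on this interval is exactly $y$. Hence $\gamma_N$ is at least the drop of $x$ over the slices covered by the test.

Each slice is covered by four of the six tests of its round. Summing over all rounds and comparing with (5), we find that $x$ drops by at most $F$ in the long rounds together.

In a short round $x$ does not drop, because it belongs to some closed set of size $p-5$. At the end of the opening round, the conditional entropy of $W_x$ is therefore at most $F$. For $x\ne z$ we have $F=\psi^\circ(x)$, and for $z$ we have $R_z=\psi^\circ(z)$. Thus

$$\Phi_{3p}(x)\le\psi^\circ(x)\qquad\text{for all }x\in P.$$

### C. Recovering $h$

Let $\Phi^0$ be the function $\Phi_N$ at the end of the second round, and let $\Phi^t$ be the same function at the end of stage $t$. Let $c_t$ be the total size of the fillers that remain at that time, so that $c_0=c$. For nonempty $S$, define

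$$\Delta_t(S)=\Phi^t(S)-\psi_t(S)-c_t.$$

The bounds of Subsection A, in particular (8), give three facts.

1. $\Delta_t(S)=0$ for closed $S$. This includes $\{z\}$ and $P$.
2. $\Delta_t(S)\le\Delta_{t-1}(S)$ if $S$ is extremal at stage $t$.
3. $\Delta_0(S)\le0$ if $|S|>K$.

Every pair drops by at least $3c$ in the second round. By Subsection B,

$$\Phi^0(\{z,x\})\le\psi^\circ(z)+\psi^\circ(x)-3c=\psi_0(\{z,x\})+c.$$

Hence $\Delta_0(\{z,x\})\le0$. The function $\psi_0$ is additive on sets of size at most $K$. Subadditivity of entropy given $W_z$ therefore yields $\Delta_0(S)\le0$ for all such sets containing $z$.

By facts 2 and 3 and Lemma 4(b),

$$\Delta_1(Q_{\{0,\dots,i\}})\le0\quad(i\ge0),\qquad\Delta_1(Q_{\{i,\dots,n\}})\le0\quad(i\ge1).$$

For $t=1,3$, the value $\psi_t(Q_I)$ is a constant plus a modular function of $I$. Thus $I\mapsto\Delta_t(Q_I)$ is submodular, and it vanishes at $I=\emptyset$ and at $I=\{0,\dots,n\}$.

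For $i\ge1$, the two sets in the last display have union $P$ and intersection $Q_{\{i\}}$. Hence $\Delta_1(Q_{\{i\}})\le0$ for all $i\ge0$. By subadditivity, $\Delta_1(Q_I)\le0$ for every $I$. Lemma 4(c) now gives

$$\Delta_3(Q_I)\le\Delta_2(Q_I)\le\Delta_1(Q_I)\le0.$$

On the other hand, submodularity gives $\Delta_3(Q_I)+\Delta_3(Q_{I^c})\ge0$. So all these quantities are zero.

Let $G$ be the helper outputs at the end of stage 2. For every $I\subseteq[n]$, we have shown that

$$H\big((W_{B_i})_{i\in I}\,\big|\,W_z,G\big)=h(I)+\sum_{i\in I}\big(D(i+1)+1+2\Pi\big)|B_i|.\tag{9}$$

The left side is a limit of normalized conditional entropy functions, and the sum on the right is modular. By Lemma 1(a), $h\in\overline{\Gamma^*_n}$. No helper rate was used, so the converse also holds for $\mathcal R^{(L)}_{L,s}$. ∎
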